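# A short proof of the optimality conditions for a nonstandard Cahn–Hilliard system with dynamic boundary condition and double obstacle inclusions

Claude

*Autonomous unpublished manuscript*

**Key words:** optimal control; double obstacle potential; dynamic boundary condition; deep quench limit; averaged adjoint state.

**Abstract.** Colli and Sprekels derived first-order necessary conditions for the boundary control of Podio-Guidugli's phase separation model with double obstacle potentials and a dynamic boundary condition. They obtained them as the deep quench limit of the conditions for logarithmic potentials. We give a shorter proof of their theorem. The setting is theirs: a smooth bounded three-dimensional domain, a nonnegative concave coupling function, $H^2$ initial data with the order parameter strictly between the obstacles, and a bounded set of admissible controls. The only result about the model that we quote is the well-posedness of the state system. A single energy inequality supplies all higher-order bounds for the chemical potential. An averaged adjoint system gives an exact formula for increments of the cost, so that the control-to-state map is never differentiated. The approximating adjoint states are taken in the variational sense, which makes the compatibility condition on the terminal targets unnecessary.

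## 1 Introduction

Fix $T>0$ and a bounded domain $\Omega\subset\mathbb R^3$ with smooth boundary $\Gamma$, and write $Q:=\Omega\times(0,T)$ and $\Sigma:=\Gamma\times(0,T)$. The symbols $\partial_{\mathbf n}$, $\nabla_\Gamma$ and $\Delta_\Gamma$ stand for the outer normal derivative, the surface gradient and the Laplace–Beltrami operator. This note concerns the following problem.

$(\mathcal P_0)$ Minimize

$$
\begin{aligned}
\mathcal J:={}&\frac{\beta_1}2\|\mu-\hat\mu_Q\|^2_{L^2(Q)}+\frac{\beta_2}2\|\rho-\hat\rho_Q\|^2_{L^2(Q)}+\frac{\beta_3}2\|\rho_\Gamma-\hat\rho_\Sigma\|^2_{L^2(\Sigma)}\\
&+\frac{\beta_4}2\|\rho(T)-\hat\rho_\Omega\|^2_{L^2(\Omega)}+\frac{\beta_5}2\|\rho_\Gamma(T)-\hat\rho_\Gamma\|^2_{L^2(\Gamma)}+\frac{\beta_6}2\|u\|^2_{L^2(\Sigma)}
\end{aligned}\tag{1.1}
$$

over the controls $u$ in the set $\mathcal U_{\rm ad}$ defined in (A3) below, subject to

$$(1+2g(\rho))\mu_t+\mu g'(\rho)\rho_t-\Delta\mu=0\ \text{ in }Q,\qquad \partial_{\mathbf n}\mu=0\ \text{ on }\Sigma,\tag{1.2}$$

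$$\rho_t-\Delta\rho+\xi+\pi(\rho)=\mu g'(\rho)\ \text{ in }Q,\tag{1.3}$$

$$\partial_{\mathbf n}\rho+\partial_t\rho_\Gamma-\Delta_\Gamma\rho_\Gamma+\xi_\Gamma+\pi_\Gamma(\rho_\Gamma)=u,\qquad\rho_\Gamma=\rho_{|\Sigma}\ \text{ on }\Sigma,\tag{1.4}$$

$$\mu(0)=\mu_0,\qquad\rho(0)=\rho_0,\qquad\rho_\Gamma(0)=\rho_{0|\Gamma},\tag{1.5}$$

$$\xi\in\partial I_{[-1,1]}(\rho)\ \text{ a.e. in }Q,\qquad\xi_\Gamma\in\partial I_{[-1,1]}(\rho_\Gamma)\ \text{ a.e. on }\Sigma.\tag{1.6}$$

Here $I_{[-1,1]}$ equals $0$ on $[-1,1]$ and $+\infty$ elsewhere.

The system goes back to Podio-Guidugli [15]. It describes the separation of two species by means of an order parameter $\rho$ and a chemical potential $\mu\ge0$. Condition (1.4) accounts for a further phase transition on the wall, where the control acts.

With a Neumann condition for $\rho$, the model was analyzed in [5] and its control in [6]. For the dynamic boundary condition, Colli, Gilardi and Sprekels proved well-posedness in [8] and solved the control problem for logarithmic potentials in [9]. The obstacle problem $(\mathcal P_0)$ was treated by Colli and Sprekels [13], using the deep quench method of [4]. That method has also been applied to a nonlocal variant of the model [10] and to other Cahn–Hilliard systems [11, 12].

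The method works as follows. Put

$$h(r):=(1-r)\ln(1-r)+(1+r)\ln(1+r),\qquad |r|\le1,$$

with $0\ln0:=0$. Let $\varphi\in C^0[0,1]$ vanish at $0$ and be positive elsewhere. Define $h_\alpha:=\varphi(\alpha)h$ on $[-1,1]$ and $h_\alpha:=+\infty$ outside, and replace (1.6) by

$$\xi\in\partial h_\alpha(\rho)\ \text{ a.e. in }Q,\qquad\xi_\Gamma\in\partial h_\alpha(\rho_\Gamma)\ \text{ a.e. on }\Sigma.\tag{1.7}$$

We call (1.2)–(1.5), (1.7) the *$\alpha$-system*. For $\alpha=0$ it is the obstacle system. Given an optimal control $\bar u$ of $(\mathcal P_0)$, one minimizes $\mathcal J+\frac12\|u-\bar u\|^2_{L^2(\Sigma)}$ subject to the $\alpha$-system, a device due to Barbu [1].

The main result of [13], Theorem 4.2 there, states that the corresponding adjoint states converge along subsequences as $\alpha\searrow0$, and that their limits solve an optimality system for $\bar u$. Its proof uses six a priori estimates for the states, an iterative $L^\infty$ estimate taken from [5], parabolic $L^p$ regularity, and estimates in dual norms for the adjoint equation. It also relies on the stability, differentiability and adjoint theory of [9].

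We prove this theorem, together with the approximation result [13, Thm. 3.4] on which its statement rests, under assumptions (A1)–(A4) below. These are slightly weaker than those of [13]. There are three simplifications.

1. An energy inequality for $\mu-\Delta\mu$ bounds $\mu$ in the same norms as $\rho$. Both unknowns then converge uniformly, and neither the iteration nor the $L^p$ theory is needed.
2. We attach an adjoint system to each *pair* of controls. It represents the difference of their costs exactly, and this replaces all use of [9].
3. One compactness lemma for this system serves twice: it yields the optimality conditions for fixed $\alpha>0$, and then their limit as $\alpha\searrow0$. The multiplier is read off from the equation and needs no estimate of its own.

Several ingredients are borrowed. The energy identity for $\mu$ and the elimination of $\mu_t$ in our third estimate are taken from [13], and Section 3 follows the scheme of [1, 4, 13]. Our regularity class for $\mu$ appears in [7, Thm. 3.4] for the model without diffusion of $\rho$. There, too, $\mu$ is identified with the solution of a linear problem, but the argument requires $\rho_{tt}\in L^2(Q)$, which ours does not. Adjoint equations with averaged coefficients are known from Bonnans and Casas [2] and from Sturm [17].

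Section 2 contains the assumptions and the uniform bounds for the states. Section 3 deals with the convergence of states and controls, and Section 4 with the optimality system.

We abbreviate $L^r(0,T;X)$ to $L^r(X)$, and likewise for other spaces of functions of time. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$. The letter $C$ denotes constants that depend on the data, but not on $\alpha$ or on the admissible controls involved.

## 2 Assumptions and estimates for the state equations

Let $H:=L^2(\Omega)$, $V:=H^1(\Omega)$, $H_\Gamma:=L^2(\Gamma)$, $V_\Gamma:=H^1(\Gamma)$ and $W:=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$. Bold letters denote pairs $\mathbf v=(v,v_\Gamma)$, on which scalar functions act componentwise. We put

$$\mathcal H:=H\times H_\Gamma,\qquad\mathcal V:=\{\mathbf v\in V\times V_\Gamma:v_\Gamma=v_{|\Gamma}\},\qquad\mathcal D:=\mathcal V\cap\big(H^2(\Omega)\times H^2(\Gamma)\big).$$

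Then $V\subset H\subset V^*$ and $\mathcal V\subset\mathcal H\subset\mathcal V^*$ are Hilbert triples. Define $N:V\to V^*$ and $A:\mathcal V\to\mathcal V^*$ by

$$\langle Nv,w\rangle:=(v,w)_V,\qquad\langle A\mathbf v,\mathbf w\rangle:=\int_\Omega\nabla v\cdot\nabla w+\int_\Gamma\nabla_\Gamma v_\Gamma\cdot\nabla_\Gamma w_\Gamma.$$

The operator $N$ is an isometry. On $W$ it equals $I-\Delta$ and is an isomorphism onto $H$, and we use the norm $\|v\|_W:=\|Nv\|_H$. For $\mathbf v\in\mathcal D$ we have $A\mathbf v=(-\Delta v,\ \partial_{\mathbf n}v-\Delta_\Gamma v_\Gamma)\in\mathcal H$.

The control space is $\mathcal X:=H^1(H_\Gamma)\cap L^\infty(\Sigma)$. The following assumptions are in force throughout.

**(A1)** $\mu_0\in W$, $\mu_0\ge0$, $\boldsymbol\rho_0:=(\rho_0,\rho_{0|\Gamma})\in\mathcal D$, and $\max_{\overline\Omega}|\rho_0|<1$.

**(A2)** $\pi,\pi_\Gamma\in C^1[-1,1]$, and $g\in C^2[-1,1]$ is nonnegative and concave.

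**(A3)** The set $\mathcal U_{\rm ad}:=\{u\in\mathcal X:\ u_*\le u\le u^*\text{ a.e.},\ \|u\|_{\mathcal X}\le R_0\}$ is nonempty, where $u_*,u^*\in L^\infty(\Sigma)$ and $R_0>0$.

**(A4)** $\beta_1,\dots,\beta_6\ge0$, $\ \hat\mu_Q,\hat\rho_Q\in L^2(Q)$, $\ \hat\rho_\Sigma\in L^2(\Sigma)$, $\ \hat\rho_\Omega\in H$, and $\hat\rho_\Gamma\in H_\Gamma$.

The set $\mathcal U_{\rm ad}$ is convex and sequentially compact for weak-star convergence in $\mathcal X$, meaning weak convergence in $H^1(H_\Gamma)$ together with weak-star convergence in $L^\infty(\Sigma)$.

We recall some standard inequalities. Let $v\in H^2(\Omega)$ and $w\in V$. Since $\|w\nabla v\|_2\le\|w\|_3\|\nabla v\|_6$, the Sobolev embeddings give

$$\|vw\|_V\le C\|v\|_{H^2(\Omega)}\|w\|_V,\qquad\|\psi(v)w\|_V\le C_\psi\big(1+\|v\|_{H^2(\Omega)}\big)\|w\|_V,\tag{2.1}$$

the latter for $\psi\in C^1[-1,1]$ and $|v|\le1$. By compactness of the embeddings, for every $\sigma>0$,

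$$\|w\|_3\le\sigma\|w\|_V+C_\sigma\|w\|_H\quad(w\in V),\qquad\|w\|_\infty\le\sigma\|w\|_W+C_\sigma\|w\|_V\quad(w\in W).\tag{2.2}$$

Moreover,

$$\|\mathbf v\|_{\mathcal D}\le C\big(\|A\mathbf v\|_{\mathcal H}+\|\mathbf v\|_{\mathcal H}\big)\qquad(\mathbf v\in\mathcal D).\tag{2.3}$$

Indeed, the $H^2$ estimates for $\Delta_\Gamma$ and for the Dirichlet problem give (2.3) with the additional term $C\|\partial_{\mathbf n}v\|_{H_\Gamma}$. This term can be absorbed, since $\partial_{\mathbf n}:H^2(\Omega)\to H_\Gamma$ is compact and therefore $\|\partial_{\mathbf n}v\|_{H_\Gamma}\le\sigma\|v\|_{H^2(\Omega)}+C_\sigma\|v\|_H$.

We also use the Aubin–Lions–Simon theorem [16, Sect. 8, Cor. 4]. If $X_0\subset X_1\subset X_2$ are Banach spaces and the first embedding is compact, then so are the embeddings $L^\infty(X_0)\cap H^1(X_2)\subset C^0([0,T];X_1)$ and $L^2(X_0)\cap H^1(X_2)\subset L^2(X_1)$.

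The next result is [8, Thms. 2.1 and 2.4], applied with both convex potentials equal to $h_\alpha$. We take from it no bound on the solutions.

**Theorem 2.1** ([8]). *For $\alpha\in[0,1]$ and $u\in\mathcal X$, the $\alpha$-system has exactly one solution $(\mu,\boldsymbol\rho,\boldsymbol\xi)$ with $\mu\ge0$ and*

$$\mu\in W^{1,r}(H)\cap C^0([0,T];V)\cap L^r(W)\cap L^\infty(Q)\quad\text{for all }1\le r<\infty,\tag{2.4}$$

$$\boldsymbol\rho\in W^{1,\infty}(\mathcal H)\cap H^1(\mathcal V)\cap L^\infty(\mathcal D),\qquad\boldsymbol\xi\in L^\infty(\mathcal H).\tag{2.5}$$

*If $\alpha>0$, then $\max_{\overline Q}|\rho|<1$, and hence $\boldsymbol\xi=\varphi(\alpha)h'(\boldsymbol\rho)$.*

We write $\mathcal S_\alpha(u):=(\mu,\boldsymbol\rho)$. Equations (1.3)–(1.4) take the form

$$\boldsymbol\rho_t+A\boldsymbol\rho+\boldsymbol\xi=\mathbf R:=\big(\mu g'(\rho)-\pi(\rho),\ u-\pi_\Gamma(\rho_\Gamma)\big).\tag{2.6}$$

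Our linear tool is Lions' theorem [14], in a version that keeps track of the constant.

**Lemma 2.2.** *Let $\mathbb V\subset\mathbb H\subset\mathbb V^*$ be a separable Hilbert triple, and let $B(t):\mathbb V\to\mathbb V^*$ be a weakly measurable family of linear operators. Suppose there are $M,\delta>0$ and $k\in L^2(0,T)$ such that, for a.e. $t$ and all $v\in\mathbb V$,*

$$\|B(t)v\|_{\mathbb V^*}\le M\|v\|_{\mathbb V}+k(t)\|v\|_{\mathbb H},\qquad\langle B(t)v,v\rangle\ge\delta\|v\|^2_{\mathbb V}-k(t)^2\|v\|^2_{\mathbb H}.\tag{2.7}$$

*Then, for $f\in L^2(\mathbb V^*)$ and $v_0\in\mathbb H$, the problem $v_t+Bv=f$, $v(0)=v_0$ has a unique solution in $H^1(\mathbb V^*)\cap L^2(\mathbb V)$. It satisfies*

$$\|v\|_{C^0([0,T];\mathbb H)\cap L^2(\mathbb V)}\le K\big(\|v_0\|_{\mathbb H}+\|f\|_{L^2(\mathbb V^*)}\big),$$

*where $K$ depends only on $\delta$ and $\|k\|_{L^2(0,T)}$, and not on $M$.*

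*Proof.* Testing by $v$ gives

$$\frac d{dt}\|v\|^2_{\mathbb H}+\delta\|v\|^2_{\mathbb V}\le2k^2\|v\|^2_{\mathbb H}+\delta^{-1}\|f\|^2_{\mathbb V^*}.$$

Gronwall's lemma yields the estimate and uniqueness. The same estimate holds for the Galerkin approximations, which solve linear ordinary differential systems with integrable coefficients. By the first inequality in (2.7), a weak-star limit $v$ of these approximations solves the problem, and $Bv\in L^2(\mathbb V^*)$. ∎

We can now bound the states in the space

$$\mathcal Y:=\big(W^{1,\infty}(H)\cap H^1(V)\cap L^\infty(W)\big)\times\big(W^{1,\infty}(\mathcal H)\cap H^1(\mathcal V)\cap L^\infty(\mathcal D)\big).$$

For a given state we use the abbreviations

$$\kappa:=\frac1{1+2g(\rho)},\qquad\gamma:=\frac{g'(\rho)}{1+2g(\rho)}.$$

Both are $C^1$ functions of $\rho$, and $\kappa_0\le\kappa\le1$ with $\kappa_0:=(1+2\max g)^{-1}$.

**Proposition 2.3.** *For all $\alpha\in(0,1]$ and $u\in\mathcal U_{\rm ad}$, the solution to the $\alpha$-system satisfies*

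$$\|(\mu,\boldsymbol\rho)\|_{\mathcal Y}+\|\boldsymbol\xi\|_{L^\infty(\mathcal H)}\le C.\tag{2.8}$$

*Proof.* Put $\mathbf y:=\boldsymbol\rho_t$.

**First estimate.** Keep $\rho$ fixed and regard (1.2) as a linear equation. Every solution $v\in H^1(H)\cap L^2(W)$ of it satisfies

$$\frac12\frac d{dt}\int_\Omega(1+2g(\rho))v^2+\int_\Omega|\nabla v|^2=0,\tag{2.9}$$

as multiplication by $v$ shows. In particular, $v$ is determined by its initial value. Taking $v=\mu$, we find that $\mu$ is bounded in $L^\infty(H)\cap L^2(V)$. Consequently $\mathbf R$ is bounded in $L^\infty(\mathcal H)$.

**Second estimate.** Since $h''\ge0$, we have $(A\boldsymbol\rho,\boldsymbol\xi)_{\mathcal H}\ge0$. Hence (2.6) gives $\|A\boldsymbol\rho\|^2_{\mathcal H}+\|\boldsymbol\xi\|^2_{\mathcal H}\le\|\mathbf R-\mathbf y\|^2_{\mathcal H}$. By (2.3) and $|\rho|\le1$,

$$\|\boldsymbol\rho\|_{\mathcal D}+\|\boldsymbol\xi\|_{\mathcal H}\le C\big(1+\|\mathbf y\|_{\mathcal H}\big)\quad\text{a.e. in }(0,T).\tag{2.10}$$

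**Third estimate.** By Theorem 2.1, the functions $\mathbf R$, $\boldsymbol\xi$ and $A\boldsymbol\rho$ belong to $H^1(\mathcal V^*)$. Thus $\mathbf y\in H^1(\mathcal V^*)\cap L^2(\mathcal V)$ and

$$\mathbf y_t+A\mathbf y+\varphi(\alpha)h''(\boldsymbol\rho)\mathbf y=\mathbf R_t,\qquad\mathbf y(0)=\mathbf R(0)-A\boldsymbol\rho_0-\varphi(\alpha)h'(\boldsymbol\rho_0).$$

The initial value is bounded in $\mathcal H$ by (A1) and (A3). We test by $\mathbf y$ and use $h''\ge0$ and $\mu g''(\rho)\le0$ to obtain

$$\frac12\frac d{dt}\|\mathbf y\|^2_{\mathcal H}+\|\mathbf y\|^2_{\mathcal V}\le C\|\mathbf y\|^2_{\mathcal H}+\|u_t\|^2_{H_\Gamma}+\int_\Omega g'(\rho)\mu_t\,y.$$

By (1.2) and $\mu\ge0$,

$$g'(\rho)\mu_t\,y=\gamma y\,\Delta\mu-\kappa\mu\,(g'(\rho)y)^2\le\gamma y\,\Delta\mu.$$

Integrating by parts and applying (2.1) and (2.10), we get

$$\int_\Omega g'(\rho)\mu_t\,y\le\|\mu\|_V\|\gamma y\|_V\le C\|\mu\|_V\big(1+\|\mathbf y\|_{\mathcal H}\big)\|y\|_V\le\frac12\|\mathbf y\|^2_{\mathcal V}+C\|\mu\|_V^2\big(1+\|\mathbf y\|^2_{\mathcal H}\big).$$

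The function $\|\mu\|_V^2$ is bounded in $L^1(0,T)$. So Gronwall's lemma and (2.10) give

$$\|\mathbf y\|_{L^\infty(\mathcal H)\cap L^2(\mathcal V)}+\|\boldsymbol\rho\|_{L^\infty(\mathcal D)}+\|\boldsymbol\xi\|_{L^\infty(\mathcal H)}\le C.\tag{2.11}$$

**Fourth estimate.** With $c:=\kappa-\gamma y$, equation (1.2) reads $\mu_t+\kappa N\mu=c\mu$. By (2.1) and (2.11), we have $\|c\|_H\le C$ and $\|c\|_V\le C(1+\|y\|_V)$. The equation that $N\mu$ should solve is

$$w_t+B(t)w=0,\qquad w(0)=N\mu_0\in H,\qquad B(t)w:=N\big(\kappa w-cN^{-1}w\big).\tag{2.12}$$

We check (2.7) in the triple $V\subset H\subset V^*$. By (2.1),

$$\|\kappa w\|_V\le C\|w\|_V,\qquad\|cN^{-1}w\|_V\le C(1+\|y\|_V)\|w\|_H.$$

This gives the first inequality. For the second, we use $\|\nabla\kappa\|_6\le C$, (2.2) and Young's inequality:

$$
\begin{aligned}
\langle B(t)w,w\rangle&=\big(\kappa w-cN^{-1}w,\,w\big)_V\\
&\ge\kappa_0\|w\|_V^2-C\|w\|_3\|w\|_V-C(1+\|y\|_V)\|w\|_H\|w\|_V\\
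&\ge\frac{\kappa_0}2\|w\|_V^2-C(1+\|y\|_V)^2\|w\|_H^2.
\end{aligned}
$$

Thus Lemma 2.2 applies with $k=C(1+\|y\|_V)$, which is bounded in $L^2(0,T)$. It provides a solution $w$ of (2.12) that is bounded in $L^\infty(H)\cap L^2(V)$.

The function $v:=N^{-1}w\in H^1(V)\cap L^\infty(W)$ solves $v_t+\kappa Nv=cv$ with $v(0)=\mu_0$. By (2.9), $v=\mu$. Hence $\mu$ is bounded in $L^\infty(W)$, and $\mu_t=c\mu-\kappa w$ is bounded in $L^\infty(H)\cap L^2(V)$ by (2.1). ∎

## 3 Optimal controls and their approximation

Let $j_\alpha(u)$ be the value of $\mathcal J$ at the control $u$ and the state $\mathcal S_\alpha(u)$. The next statement covers both a fixed $\alpha>0$ and the deep quench limit.

**Proposition 3.1.** *Let $\alpha_n\in(0,1]$ converge to $\alpha\in[0,1]$, and let $u_n\in\mathcal U_{\rm ad}$ converge to $u$ weakly-star in $\mathcal X$. Then the solutions for $(\alpha_n,u_n)$ converge to the solution for $(\alpha,u)$ in the following sense:*

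$$
\begin{gathered}
(\mu_n,\boldsymbol\rho_n)\to(\mu,\boldsymbol\rho)\ \text{ weakly-star in }\mathcal Y,\qquad\boldsymbol\xi_n\to\boldsymbol\xi\ \text{ weakly-star in }L^\infty(\mathcal H),\\
\mu_n\to\mu\ \text{ and }\ \rho_n\to\rho\ \text{ uniformly on }\overline Q.
\end{gathered}\tag{3.1}
$$

*Moreover, $j_\alpha(u)\le\liminf j_{\alpha_n}(u_n)$. If $u_n\to u$ strongly in $L^2(\Sigma)$, then $j_{\alpha_n}(u_n)\to j_\alpha(u)$.*

*Proof.* The embedding $H^2(\Omega)\subset C^0(\overline\Omega)$ is compact. By (2.8) and the Aubin–Lions–Simon theorem, every subsequence therefore has a further subsequence satisfying (3.1) for some limit. Each nonlinear term in (1.2)–(1.4) converges uniformly or is the product of a uniformly convergent factor and a weakly convergent one. So the limit solves (1.2)–(1.5), with $\mu\ge0$ and $|\rho|\le1$.

For measurable $z$ with $|z|\le1$, convexity gives

$$\int_Q\xi_n(z-\rho_n)\le\varphi(\alpha_n)\int_Q\big(h(z)-h(\rho_n)\big).$$

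Since $h$ is continuous on $[-1,1]$, this inequality passes to the limit. Thus $\xi$ is a subgradient at $\rho$ of the functional $z\mapsto\int_Qh_\alpha(z)$ on $L^2(Q)$, which means that $\xi\in\partial h_\alpha(\rho)$ a.e. (see [3, Ch. II]). The same argument applies on $\Sigma$.

The limit has the regularity (2.4)–(2.5), so it is the unique solution from Theorem 2.1. Hence the whole sequence converges. Finally, the first five terms of (1.1) converge by (3.1), and the last term is strongly continuous and weakly lower semicontinuous on $L^2(\Sigma)$. ∎

For fixed $\alpha>0$, Proposition 3.1 and the direct method show that $j_\alpha$ has a minimizer on $\mathcal U_{\rm ad}$. If $u$ is a weak-star limit of such minimizers $u_n$ for $\alpha_n\to0$, then

$$j_0(u)\le\liminf j_{\alpha_n}(u_n)\le\lim j_{\alpha_n}(v)=j_0(v)\qquad\text{for all }v\in\mathcal U_{\rm ad}.$$

So $(\mathcal P_0)$ has a solution. From now on we fix an arbitrary optimal control $\bar u$ of $(\mathcal P_0)$, with associated solution $(\bar\mu,\bar{\boldsymbol\rho},\bar{\boldsymbol\xi})$. For $\alpha\in(0,1]$ we consider the adapted problem

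$$(\widetilde{\mathcal P}_\alpha)\qquad\text{minimize}\quad\tilde\jmath_\alpha(u):=j_\alpha(u)+\tfrac12\|u-\bar u\|^2_{L^2(\Sigma)}\quad\text{over }\mathcal U_{\rm ad}.$$

**Proposition 3.2.** *Each problem $(\widetilde{\mathcal P}_\alpha)$ has an optimal control. If $\alpha_n\to0$ and $u_n$ is optimal for $(\widetilde{\mathcal P}_{\alpha_n})$, then $u_n\to\bar u$ strongly in $L^2(\Sigma)$ and weakly-star in $\mathcal X$. Moreover, $\tilde\jmath_{\alpha_n}(u_n)\to j_0(\bar u)$, and (3.1) holds with limit $(\bar\mu,\bar{\boldsymbol\rho},\bar{\boldsymbol\xi})$.*

*Proof.* Existence follows again from the direct method. Every subsequence of $(u_n)$ has a further subsequence with a weak-star limit $u\in\mathcal U_{\rm ad}$. Along it, Proposition 3.1 and the optimality of $u_n$ and $\bar u$ give

$$j_0(u)+\tfrac12\limsup\|u_n-\bar u\|^2_{L^2(\Sigma)}\le\limsup\tilde\jmath_{\alpha_n}(u_n)\le\lim j_{\alpha_n}(\bar u)=j_0(\bar u)\le j_0(u).$$

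Hence $u=\bar u$, and the convergence is strong in $L^2(\Sigma)$. The remaining claims follow from Proposition 3.1. ∎

## 4 The first-order optimality system

Let $\alpha\in(0,1]$ and $u,\tilde u\in\mathcal U_{\rm ad}$, with states $(\mu,\boldsymbol\rho)=\mathcal S_\alpha(u)$ and $(\tilde\mu,\tilde{\boldsymbol\rho})=\mathcal S_\alpha(\tilde u)$. For a $C^1$ function $\psi$, define on $\overline Q$

$$[\psi]:=\int_0^1\psi'\big(\rho+s(\tilde\rho-\rho)\big)\,ds,\qquad\text{so that}\qquad\psi(\tilde\rho)-\psi(\rho)=[\psi]\,(\tilde\rho-\rho).$$

With the mean values $\mu^m:=\frac12(\mu+\tilde\mu)$ and $\boldsymbol\rho^m:=\frac12(\boldsymbol\rho+\tilde{\boldsymbol\rho})$, put

$$
\begin{gathered}
f_1:=\beta_1(\mu^m-\hat\mu_Q),\qquad\mathbf f_2:=\big(\beta_2(\rho^m-\hat\rho_Q),\ \beta_3(\rho^m_\Gamma-\hat\rho_\Sigma)\big),\\
\mathbf q_T:=\big(\beta_4(\rho^m(T)-\hat\rho_\Omega),\ \beta_5(\rho^m_\Gamma(T)-\hat\rho_\Gamma)\big).
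\end{gathered}\tag{4.1}
$$

The *averaged adjoint system* for $(\alpha,u,\tilde u)$ asks for $p\in H^1(H)\cap L^2(W)$ and $\mathbf q\in H^1(\mathcal V^*)\cap L^2(\mathcal V)$ such that

$$-(1+2g(\rho))p_t-g'(\rho)\rho_t\,p-\Delta p=g'(\rho)q+f_1,\qquad p(T)=0,\tag{4.2}$$

$$-\mathbf q_t+A\mathbf q+\boldsymbol\lambda=\mathbf F+\mathbf f_2,\qquad\mathbf q(T)=\mathbf q_T,\tag{4.3}$$

where

$$\boldsymbol\lambda:=\varphi(\alpha)[h']\,\mathbf q,\qquad\mathbf F:=\Big(\big(\tilde\mu[g']-[\pi]\big)q+[g]\big(\tilde\mu p_t-\tilde\mu_tp\big),\ -[\pi_\Gamma]\,q_\Gamma\Big).\tag{4.4}$$

If $\tilde u=u$, then $[\psi]=\psi'(\rho)$, and (4.2)–(4.4) is the variational form of the adjoint system in [13, Sect. 4]. In that case we call $(p,\mathbf q)$ the *adjoint state* of $u$.

As in [13], we use the spaces $\mathcal Z:=L^\infty(\mathcal H)\cap L^2(\mathcal V)$ and

$$\mathcal W_0:=\big\{\boldsymbol\eta\in\big(H^1(V^*)\times H^1(V_\Gamma^*)\big)\cap L^2(\mathcal V):\ \boldsymbol\eta(0)=0\big\}.$$

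The Hilbert space $\mathcal W_0$ embeds continuously into $H^1(\mathcal V^*)\cap L^2(\mathcal V)\subset C^0([0,T];\mathcal H)$, with

$$\langle\boldsymbol\eta_t,\mathbf v\rangle=\langle\eta_t,v\rangle_V+\langle\partial_t\eta_\Gamma,v_\Gamma\rangle_{V_\Gamma}\qquad(\mathbf v\in\mathcal V).$$

Elements of $L^2(\mathcal V^*)$ act on $\mathcal W_0$ by integration in time.

**Lemma 4.1.** *System (4.2)–(4.4) has a unique solution, and*

$$\|p\|_{H^1(H)\cap C^0([0,T];V)\cap L^2(W)}+\|\mathbf q\|_{\mathcal Z}\le C.\tag{4.5}$$

*Proof.* Equation (4.2) is equivalent to

$$-p_t+\kappa Np=G+\kappa f_1,\qquad G:=(\kappa+\gamma\rho_t)p+\gamma q.$$

We use it to eliminate $p_t$ from $\mathbf F$. This gives $\mathbf F=\mathbf F_0-([g]\tilde\mu\kappa f_1,0)$, where $\mathbf F_0$ depends linearly on the values $(p(t),\mathbf q(t))$. By (2.8), the functions $\rho_t$ and $\tilde\mu_t$ are bounded in $L^\infty(H)$, and $\tilde\mu$ is bounded in $L^\infty(Q)$. Hence

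$$\|G\|_H\le C\big(\|p\|_\infty+\|q\|_H\big),\qquad\|\mathbf F_0\|_{\mathcal H}\le C\big(\|p\|_W+\|\mathbf q\|_{\mathcal H}\big).$$

Take $\mathbb V:=W\times\mathcal V$ and $\mathbb H:=V\times\mathcal H$. Then $\mathbb V^*=H\times\mathcal V^*$, where $f\in H$ acts on $p\in W$ as $(f,Np)_H$; this pairing extends the inner product of $V$. For $U=(p,\mathbf q)$ the system becomes

$$-U_t+B(t)U=\big(\kappa f_1,\ \mathbf f_2-([g]\tilde\mu\kappa f_1,0)\big),\qquad U(T)=(0,\mathbf q_T),$$

with $B(t)U:=(\kappa Np-G,\ A\mathbf q+\boldsymbol\lambda-\mathbf F_0)$. The right-hand side is bounded in $L^2(\mathbb V^*)$, and the terminal value in $\mathbb H$.

Both states stay away from $\pm1$, so $[h']$ is bounded and the first inequality in (2.7) holds for some $M$. This $M$ may depend on $\alpha$, $u$ and $\tilde u$, but it does not enter the estimate. Since $[h']\ge0$, (2.2) and Young's inequality give

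$$
\begin{aligned}
\langle B(t)U,U\rangle&\ge\kappa_0\|p\|_W^2+\|\mathbf q\|^2_{\mathcal V}-C\|p\|_W\big(\|p\|_\infty+\|\mathbf q\|_{\mathcal H}\big)-C\|\mathbf q\|^2_{\mathcal H}\\
&\ge\frac{\kappa_0}2\|U\|^2_{\mathbb V}-C\|U\|^2_{\mathbb H}.
\end{aligned}
$$

Now apply Lemma 2.2 with time reversed. The bound on $p_t$ follows from $p_t=\kappa Np-G-\kappa f_1$. ∎

The averaging is chosen so that the following formula has no remainder.

**Lemma 4.2.** *The solution of (4.2)–(4.4) satisfies*

$$j_\alpha(\tilde u)-j_\alpha(u)=\int_\Sigma\Big(q_\Gamma+\frac{\beta_6}2(u+\tilde u)\Big)(\tilde u-u).\tag{4.6}$$

*Proof.* Put $\nu:=\tilde\mu-\mu$, $\boldsymbol\zeta:=\tilde{\boldsymbol\rho}-\boldsymbol\rho$ and $\omega:=g(\tilde\rho)-g(\rho)=[g]\zeta$. All three vanish at $t=0$. Subtracting the state equations, we obtain

$$(1+2g(\rho))\nu_t+g'(\rho)\rho_t\,\nu-\Delta\nu=-2\tilde\mu_t\omega-\tilde\mu\omega_t,\tag{4.7}$$

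$$\boldsymbol\zeta_t+A\boldsymbol\zeta+\varphi(\alpha)[h']\boldsymbol\zeta=\Big(\big(\tilde\mu[g']-[\pi]\big)\zeta+g'(\rho)\nu,\ \ \tilde u-u-[\pi_\Gamma]\zeta_\Gamma\Big).\tag{4.8}$$

Multiply (4.7) by $p$ and integrate by parts in space and time. This is allowed because $(1+2g(\rho))p$ and $\tilde\mu p$ belong to $H^1(H)$ and vanish at $T$. By (4.2), the result is

$$\int_Q\big(g'(\rho)q+f_1\big)\nu=\int_Q[g]\,\zeta\,\big(\tilde\mu p_t-\tilde\mu_tp\big).$$

Next, test (4.8) by $\mathbf q$ and (4.3) by $\boldsymbol\zeta$, subtract, and integrate in time:

$$(\mathbf q_T,\boldsymbol\zeta(T))_{\mathcal H}+\int_0^T(\mathbf f_2,\boldsymbol\zeta)_{\mathcal H}=\int_\Sigma q_\Gamma(\tilde u-u)+\int_Qg'(\rho)q\,\nu-\int_Q[g]\,\zeta\,\big(\tilde\mu p_t-\tilde\mu_tp\big).$$

Adding the two identities gives

$$\int_Qf_1\nu+\int_0^T(\mathbf f_2,\boldsymbol\zeta)_{\mathcal H}+(\mathbf q_T,\boldsymbol\zeta(T))_{\mathcal H}=\int_\Sigma q_\Gamma(\tilde u-u).$$

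By (4.1) and the identity $\frac12(a^2-b^2)=\frac12(a+b)(a-b)$, the left-hand side is exactly the increment of the first five terms of (1.1). The sixth term contributes the rest of (4.6). ∎

**Lemma 4.3.** *Let $\alpha_n\in(0,1]$ converge to $\alpha\in[0,1]$, and let $u_n,\tilde u_n\in\mathcal U_{\rm ad}$ both converge to $u$ weakly-star in $\mathcal X$. Let $p_n,\mathbf q_n,\boldsymbol\lambda_n$ solve (4.2)–(4.4) for $(\alpha_n,u_n,\tilde u_n)$. Then, along a subsequence,*

$$
\begin{aligned}
p_n\to p\quad&\text{weakly-star in }H^1(H)\cap L^\infty(V)\cap L^2(W)\\
&\text{and strongly in }C^0([0,T];L^r(\Omega))\text{ for }1\le r<6,
\end{aligned}\tag{4.9}
$$

$$\mathbf q_n\to\mathbf q\quad\text{weakly-star in }\mathcal Z,\tag{4.10}$$

$$\partial_t\mathbf q_n\to\partial_t\mathbf q,\qquad\boldsymbol\lambda_n\to\boldsymbol\lambda\quad\text{weakly in }\mathcal W_0^*.\tag{4.11}$$

*Form $f_1$, $\mathbf f_2$, $\mathbf q_T$ and $\mathbf F$ with both states equal to $(\mu,\boldsymbol\rho)=\mathcal S_\alpha(u)$. Then (4.2) holds, and for all $\boldsymbol\eta\in\mathcal W_0$,*

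$$\langle\partial_t\mathbf q,\boldsymbol\eta\rangle_{\mathcal W_0}=(\mathbf q_T,\boldsymbol\eta(T))_{\mathcal H}-\int_0^T\langle\boldsymbol\eta_t,\mathbf q\rangle,\tag{4.12}$$

$$\langle\boldsymbol\lambda,\boldsymbol\eta\rangle_{\mathcal W_0}=\langle\partial_t\mathbf q,\boldsymbol\eta\rangle_{\mathcal W_0}-\int_0^T\langle A\mathbf q,\boldsymbol\eta\rangle+\int_0^T(\mathbf F+\mathbf f_2,\boldsymbol\eta)_{\mathcal H}.\tag{4.13}$$

*If $\alpha>0$, then $(p,\mathbf q)$ is the adjoint state of $u$.*

Formula (4.12) defines $\partial_t\mathbf q$ as an element of $\mathcal W_0^*$. On test functions vanishing at $T$ it is the distributional derivative.

*Proof.* By (4.5) and the Aubin–Lions–Simon theorem, a subsequence satisfies (4.9) and (4.10), and also $p_n\to p$ strongly in $L^2(C^0(\overline\Omega))$.

By Proposition 3.1, both sequences of states converge to $(\mu,\boldsymbol\rho)$ as in (3.1). Hence the data (4.1) converge strongly, and $[\psi]_n\to\psi'(\rho)$ uniformly for $\psi\in\{g,g',\pi,\pi_\Gamma\}$. The derivatives $\partial_t\rho_n$ and $\partial_t\tilde\mu_n$ converge weakly-star in $L^\infty(H)$, so their products with $p_n$ converge weakly in $L^2(Q)$. Every other product in (4.2) and in $\mathbf F_n$ has uniformly convergent coefficients. Therefore (4.2) passes to the limit, and $\mathbf F_n\to\mathbf F$ weakly in $L^2(\mathcal H)$.

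For each $n$, identity (4.12) holds by integration by parts, and (4.13) is (4.3) tested by $\boldsymbol\eta$. For fixed $\boldsymbol\eta$, the right-hand side of (4.12) converges, and hence so does that of (4.13). The limits are bounded linear functionals of $\boldsymbol\eta$. Since $\mathcal W_0$ is reflexive, this proves (4.11)–(4.13).

If $\alpha>0$, then $\max_{\overline Q}|\rho|<1$, so $[h']_n\to h''(\rho)$ uniformly and $\boldsymbol\lambda=\varphi(\alpha)h''(\boldsymbol\rho)\mathbf q$. Choose $\boldsymbol\eta=\chi(t)\mathbf v$ in (4.12)–(4.13), with $\mathbf v\in\mathcal V$, $\chi\in C^1[0,T]$ and $\chi(0)=0$. This shows that $\mathbf q\in H^1(\mathcal V^*)$ and that (4.3) holds, including its terminal condition. ∎

We can now state and prove the main result.

**Theorem 4.4.** *Assume (A1)–(A4), and let $h$ and $\varphi$ be as in Section 1. Let $\bar u$ be an optimal control of $(\mathcal P_0)$, with associated solution $(\bar\mu,\bar{\boldsymbol\rho},\bar{\boldsymbol\xi})$, and let $\alpha_n\in(0,1]$ tend to $0$.*

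*(i) Each problem $(\widetilde{\mathcal P}_{\alpha_n})$ has an optimal control. For any choice $u_n$ of such controls, $u_n\to\bar u$ strongly in $L^2(\Sigma)$, $\tilde\jmath_{\alpha_n}(u_n)\to j_0(\bar u)$, and the solutions converge to $(\bar\mu,\bar{\boldsymbol\rho},\bar{\boldsymbol\xi})$ as in (3.1). Each $u_n$ has a unique adjoint state $(p_n,\mathbf q_n)$.*

*(ii) Put $\boldsymbol\lambda_n:=\varphi(\alpha_n)h''(\boldsymbol\rho_n)\mathbf q_n$. Every subsequence has a further subsequence along which (4.9)–(4.11) hold, with*

$$p\in H^1(H)\cap C^0([0,T];V)\cap L^2(W),\qquad\mathbf q\in\mathcal Z,\qquad\partial_t\mathbf q,\ \boldsymbol\lambda\in\mathcal W_0^*.$$

*The limits satisfy the variational inequality*

$$\int_\Sigma(q_\Gamma+\beta_6\bar u)(v-\bar u)\ge0\qquad\text{for all }v\in\mathcal U_{\rm ad},\tag{4.14}$$

*the adjoint equation*

$$
\begin{gathered}
-(1+2g(\bar\rho))p_t-g'(\bar\rho)\bar\rho_t\,p-\Delta p=g'(\bar\rho)q+\beta_1(\bar\mu-\hat\mu_Q)\quad\text{a.e. in }Q,\\
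\partial_{\mathbf n}p=0\ \text{ a.e. on }\Sigma,\qquad p(T)=0,
\end{gathered}\tag{4.15}
$$

*and, for all $\boldsymbol\eta\in\mathcal W_0$,*

$$
\begin{aligned}
&\langle\boldsymbol\lambda,\boldsymbol\eta\rangle_{\mathcal W_0}+\int_0^T\langle\eta_t,q\rangle_V+\int_0^T\langle\partial_t\eta_\Gamma,q_\Gamma\rangle_{V_\Gamma}+\int_Q\nabla q\cdot\nabla\eta+\int_\Sigma\nabla_\Gamma q_\Gamma\cdot\nabla_\Gamma\eta_\Gamma\\
&\quad+\int_Q\Big(\big(\pi'(\bar\rho)-\bar\mu g''(\bar\rho)\big)q+g'(\bar\rho)\big(\bar\mu_tp-\bar\mu p_t\big)\Big)\eta+\int_\Sigma\pi_\Gamma'(\bar\rho_\Gamma)\,q_\Gamma\eta_\Gamma\\
&=\beta_2\int_Q(\bar\rho-\hat\rho_Q)\eta+\beta_3\int_\Sigma(\bar\rho_\Gamma-\hat\rho_\Sigma)\eta_\Gamma\\
&\quad+\beta_4\int_\Omega(\bar\rho(T)-\hat\rho_\Omega)\eta(T)+\beta_5\int_\Gamma(\bar\rho_\Gamma(T)-\hat\rho_\Gamma)\eta_\Gamma(T).
\end{aligned}\tag{4.16}
$$

*Proof.* Part (i) is contained in Proposition 3.2 and Lemma 4.1.

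For (ii), first fix $n$ and $v\in\mathcal U_{\rm ad}$. For $\ell\in\mathbb N$, put $v_\ell:=u_n+\ell^{-1}(v-u_n)\in\mathcal U_{\rm ad}$, and let $(p^\ell,\mathbf q^\ell)$ solve the averaged adjoint system for $(\alpha_n,u_n,v_\ell)$. By the optimality of $u_n$ and (4.6),

$$0\le\ell\,\big(\tilde\jmath_{\alpha_n}(v_\ell)-\tilde\jmath_{\alpha_n}(u_n)\big)=\int_\Sigma\Big(q^\ell_\Gamma+\frac{\beta_6+1}2(u_n+v_\ell)-\bar u\Big)(v-u_n).$$

Let $\ell\to\infty$. By Lemma 4.3 with the fixed parameter $\alpha_n>0$, a subsequence of $q^\ell_\Gamma$ converges weakly in $L^2(\Sigma)$ to $q_{n,\Gamma}$. Hence

$$\int_\Sigma\big(q_{n,\Gamma}+\beta_6u_n+u_n-\bar u\big)(v-u_n)\ge0\qquad\text{for all }v\in\mathcal U_{\rm ad}.\tag{4.17}$$

Now apply Lemma 4.3 to the given subsequence, with $\tilde u_n=u_n\to\bar u$ and $\alpha=0$. It yields (4.9)–(4.11) and (4.15), and (4.16) is (4.12)–(4.13) written out. Continuity of $p$ with values in $V$ follows from $p\in H^1(H)\cap L^2(W)$. Finally, $q_{n,\Gamma}\to q_\Gamma$ weakly and $u_n\to\bar u$ strongly in $L^2(\Sigma)$, so (4.17) passes to the limit and gives (4.14). ∎

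**Remark 4.5.** In [13] the approximating adjoint states are strong solutions, and it is assumed for this purpose that

$$\big(\beta_4(\bar\rho(T)-\hat\rho_\Omega),\ \beta_5(\bar\rho_\Gamma(T)-\hat\rho_\Gamma)\big)\in\mathcal V.$$

A strong solution is also a variational one, so by Lemma 4.1 it coincides with our adjoint state whenever it exists. Thus Theorem 4.4 contains [13, Thms. 3.4 and 4.2]. We used neither the condition above nor the smoothness $\pi,\pi_\Gamma\in C^2$, $g\in C^3$ assumed there. As in [13], the limit $(p,\mathbf q,\boldsymbol\lambda)$ is not claimed to be unique.

**Remark 4.6.** The complementarity relations noted in [13] follow from $h''(r)=2/(1-r^2)$. Indeed, $\lambda_nq_n\ge0$ and $\lambda_{n,\Gamma}\,q_{n,\Gamma}\ge0$ almost everywhere, and (4.5) gives

$$(1-\boldsymbol\rho_n^2)\,\boldsymbol\lambda_n=2\varphi(\alpha_n)\,\mathbf q_n\to0\quad\text{in }L^\infty(\mathcal H).$$

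Since $\rho_n\to\bar\rho$ uniformly on $\overline Q$, it also follows that $\langle\boldsymbol\lambda,\boldsymbol\eta\rangle_{\mathcal W_0}=0$ whenever, for some $\delta>0$, both components of $\boldsymbol\eta\in\mathcal W_0$ vanish a.e. where $|\bar\rho|>1-\delta$.
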